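# Recovering wavelet subprocesses: an entropy threshold for power-law spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the scale-specific subprocesses of a wavelet process with cross-scale dependence can be recovered from their observed sum. We study stationary models whose amplitudes decay like $\lambda^j$ and whose innovations form i.i.d. blocks of $K$ scales, with arbitrary dependence inside a block. The answer compares the entropy of a block with $\chi=K\log\{1/(\lambda\mathsf M)\}$, where $\mathsf M$ is the Mahler measure of the low-pass filter.

Above $\chi$, no method recovers all the subprocesses, for any compactly supported orthonormal wavelet. Below $\chi$, all of them are exact functions of the observed path, provided that the wavelet has extremal phase (Haar included), the innovations take finitely many values, and $\lambda$ avoids a set of Hausdorff dimension zero. This yields consistent recovery in known time-varying models that have this form locally. For discrete innovations of finite entropy, and almost every small, known, time-varying perturbation of the transfer matrices, we also find the multichannel recovery region up to its boundary, without the phase restriction.

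## 1 Introduction

This paper is motivated by the wish to separate the short-term and long-term dynamics of a recorded signal, such as an electroencephalogram. Wu, Knight and Ombao (2023) formalise these dynamics as latent *subprocesses*. In one channel of their cross-scale multivariate locally stationary wavelet (CS-MvLSW) model,

$$
X_{t;T}=\sum_{j=1}^\infty X_{j,t},\qquad X_{j,t}=\sum_{k\in\mathbb Z}V_j(k/T)\,\psi_{j,k}(t)\,z_{j,k}, \tag{1}
$$

where innovations $z_{j,k}$ at different scales may be correlated. One of their two spectral estimators substitutes a linear surrogate for $X_{j,t}$, and they name better approximation of the subprocesses as a direction for future work. Subprocesses also underlie the interpretation of partial canonical coherence in Wu, Knight and Ombao (2026).

A prior question is whether the data determine the subprocesses at all. At each time, model (1) receives one new innovation per scale and returns a single number. This count suggests that recovery is hopeless, and for Gaussian innovations it is. However, the model leaves the law of the innovations free, and we show that this law decides the answer.

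Locally stationary wavelet processes were introduced by Nason, von Sachs and Kroisandt (2000) and extended to several channels by Park, Eckley and Ombao (2014). Triantafyllopoulos and Nason (2009) gave state space representations of their scale components. The general problem of recovering stationary processes from their sum goes back to Furstenberg (1967). Behr and Munk (2017) and Behr, Holmes and Munk (2018) separate finitely many finite-alphabet sources from instantaneous mixtures. Stotz et al. (2017) give dimension conditions for separation from generic linear measurements, and Stotz and Bölcskei (2016) apply the work of Hochman (2014) on self-similar measures to interference channels. In (1) there are infinitely many sources, mixed by prescribed filters of unbounded length. We know of no earlier recovery threshold for this model.

Our main contribution is such a threshold, for power-law amplitudes and innovations that form i.i.d. blocks of scales. Each scale can carry at most $\log\{1/(\lambda\mathsf M)\}$ nats of recoverable entropy per time point. For extremal phase wavelets, finitely valued innovations and all $\lambda$ outside a zero-dimensional set, any smaller entropy permits exact recovery at every scale. Cross-scale dependence lowers entropy, so it can turn an unrecoverable model into a recoverable one with the same single-scale spectrum.

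The main difficulty is that an entropy count, even a favourable one, does not exclude ambiguity in the path. We first show that the uncertainty left by the past has dimension zero. The self-similarity of the wavelet system then forces this uncertainty to vanish.

The paper is organised as follows. Section 2 introduces the model and the threshold. Section 3 states the recovery theory, Section 4 gives examples and Section 5 concludes. Proofs are in Appendix A.

## 2 Subprocesses with power-law spectra

### 2.1 Brief review of discrete wavelets

Let $h(w)=\sum_{k=0}^D h_kw^k$ be the low-pass filter of a real compactly supported orthonormal wavelet, with $h_0h_D\ne0$ and $h(1)=\sqrt2$. The high-pass filter $g$ has coefficients $g_k=(-1)^kh_{D-k}$. The discrete wavelets are the unit-norm coefficient sequences of

$$
\psi_j(w)=\sum_k\psi_{j,k}w^k=\phi_{j-1}(w)\,g(w^{2^{j-1}}),\qquad \phi_s(w)=\prod_{i=0}^{s-1}h(w^{2^i}).
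$$

Consequently,

$$
\psi_{s+j}(w)=\phi_s(w)\,\psi_j(w^{2^s}),\qquad \psi_{j,0}=g_0h_0^{\,j-1}. \tag{2}
$$

Writing $\int$ for the average over $\omega\in[0,2\pi)$, the *Mahler measure* of the filter is

$$
\mathsf M=\exp\int\log|h(e^{i\omega})|\ \in(0,1].
$$

The wavelet has *extremal phase* if $h$ has no zeros in the open unit disc. Jensen's formula then gives $\mathsf M=h_0$. This covers the Haar wavelet and the extremal phase family of Daubechies (1992).

Model (1) uses $\psi_{j,k}(t)=\psi_{j,k-t}$. We reverse time and use $\psi_{j,t-k}$, so that our "past" is the future in that convention. The backshift operator is denoted by $B$.

### 2.2 The model

**Definition 1.** Fix an integer $K\ge1$, a number $\lambda\in(0,1)$, a $K$-periodic sequence of nonzero numbers $v_j$, and a law $\nu$ on $\mathbb R^K$ with zero means and unit variances. Suppose that the blocks

$$
Z_{m,k}=(z_{(m-1)K+1,k},\dots,z_{mK,k}),\qquad m\ge1,\ k\in\mathbb Z,
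$$

are independent with law $\nu$. The *power-law cross-scale process* and its subprocesses are

$$
X_t=\sum_{j\ge1}X_{j,t},\qquad X_{j,t}=V_j\sum_k\psi_{j,t-k}\,z_{j,k},\qquad V_j=\lambda^jv_j .
$$

The series converges almost surely and in mean square. Its wavelet spectrum is $S_j=\lambda^{2j}v_j^2$, and the cross-scale coherences within a block are, up to sign, the correlations of $\nu$.

**Remark 1.** Since $K$ is arbitrary, the first $K$ scales may have any positive spectrum and any dependence. Definition 1 repeats that pattern at coarser scales. Scenario 4 of Wu, Knight and Ombao (2023), which links the scales $(1,2)$ and $(3,4)$, is an instance of blockwise dependence.

### 2.3 Recoverability and entropy

**Definition 2.** A subprocess is *recoverable* if each of its values is almost surely a measurable function of the path $X=\{X_t\}_{t\in\mathbb Z}$, the model being known.

By martingale convergence, this is equivalent to mean-square consistent estimation from a growing window of observations.

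Let $H$ denote Shannon entropy in nats, with $H(\nu)=\infty$ if $\nu$ is not discrete. The threshold is

$$
\chi=K\log\frac1{\lambda\mathsf M}. \tag{3}
$$

For finitely supported $\nu$, we measure the failure of recovery by the *equivocation rate*

$$
\ell=\lim_{L\to\infty}L^{-1}H(Z_{1,1},\dots,Z_{1,L}\mid X).
$$

By subadditivity, the limit exists and equals the infimum.

The innovations at time $t$ contribute to $X_t$ the amount

$$
U_t=\sum_{j\ge1}V_j\psi_{j,0}z_{j,t}=\frac{g_0}{h_0}\sum_{j\ge1}v_j(\lambda h_0)^jz_{j,t}. \tag{4}
$$

For an extremal phase wavelet and finitely supported $\nu$, the law $\mu$ of $U_t$ is a self-similar measure with contraction ratio $e^{-\chi}$. We shall need its Hausdorff dimension to take the usual value,

$$
\dim\mu=\min\{1,H(\nu)/\chi\}. \tag{5}
$$

**Property 1.** *Fix an extremal phase wavelet, the sequence $v_j$ and a finite support for $\nu$. Then (5) holds for all $\lambda$ outside a set of Hausdorff dimension zero. It also holds if, for some $c>0$ and every $n$, distinct strings of $n$ blocks give partial sums in (4) that differ by at least $c^n$.*

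*Proof.* Distinct infinite strings give distinct power series in $\lambda$. This is the hypothesis of Theorem 1.8 of Hochman (2014), which, with his Theorem 1.7, gives the first claim. The second follows from his Theorem 1.1. ∎

**Remark 2.** Two recent preprints prove the exact overlaps conjecture on the line (OpenAI, 2026; Kittle and Kogler, 2026). By their result, (5) can fail only if two distinct strings of equal length give the same partial sum, so the exceptional set is countable. Nothing below relies on this refinement.

## 3 Recovery theory

### 3.1 Limits of recovery

**Proposition 1.** *Let $X$ be as in Definition 1, with any compactly supported orthonormal wavelet.*

*(i) If $H(\nu)>\chi$, every block of scales contains a subprocess that is not recoverable, even when all finer blocks are revealed.*

*(ii) If $\nu$ has finite support, then $\ell\ge H(\nu)-\chi$.*

*Proof.* See Appendix A.2.

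**Remark 3.** Gaussian innovations have $H(\nu)=\infty$. The mean-square error of a linear estimator depends only on covariances. Hence no linear method recovers all the subprocesses, whatever $\nu$ may be.

For example, take the Haar wavelet, independent scales and $S_j=2^{-j}$, so that $X$ is white noise of unit variance. The average-basis surrogate at the finest scale is $\tilde X_{1,t}=(2X_t-X_{t-1}-X_{t+1})/4$, and

$$
\mathbb E(\tilde X_{1,t}-X_{1,t})^2=\tfrac12-\tfrac38=\tfrac18 .
$$

Thus the $O(T^{-1})$ bound on the surrogate error used in the proof of Proposition 4 of Wu, Knight and Ombao (2023) does not hold in general.

### 3.2 Exact recovery

The next result is the main one. It shows that nonlinear methods reach the limit set by Proposition 1.

**Proposition 2.** *Let $X$ be as in Definition 1. Suppose that the wavelet has extremal phase, that $\nu$ has finite support, and that (5) holds.*

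*(i) The equivocation rate is $\ell=\max\{H(\nu)-\chi,0\}$.*

*(ii) If $H(\nu)<\chi$, then every $z_{j,t}$ and every $X_{j,t}$ is almost surely a function of $X_t,X_{t-1},\dots$ Moreover,*

$$
U_t=X_t-\mathbb E(X_t\mid X_{t-1},X_{t-2},\dots),
$$

*and the whole sequence $(z_{j,t})_{j\ge1}$ is almost surely a function of the number $U_t$.*

*Proof.* See Appendix A.3.

**Remark 4.** Part (ii) describes the recovery procedure. One computes the residual of the best nonlinear one-step predictor and expands it as in (4). Its digits are the innovations, and filtering them gives the subprocesses. The cylinder sets of $\mu$ are allowed to overlap.

### 3.3 Time-varying spectra

We now return to rescaled time. Consider model (1), with time reversed, and suppose that $\sum_j\sup_{x\in\mathbb R}|V_j(x)|<\infty$. Let the blocks be independent, and let those at time $k$ have a law $\nu_{k/T}$ with zero means and unit variances. Both the spectrum and the cross-scale coherence may therefore evolve.

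**Proposition 3.** *Fix $u\in(0,1)$. Suppose that each $V_j$ is continuous at $u$, that $\nu_x\to\nu_u$ weakly as $x\to u$, and that the stationary model with parameters $\{V_j(u)\}$ and $\nu_u$ satisfies the hypotheses of Proposition 2(ii). Suppose that we observe $X_{t;T}+\varepsilon_{t;T}$ for $t=1,\dots,T$, where $\max_t\mathbb E\varepsilon_{t;T}^2\to0$. Then for each $j$ there are estimators $\hat X_{j,T}$, depending on the model and the noise level, such that*

$$
\mathbb E\big(\hat X_{j,T}-X_{j,[uT]}\big)^2\to0\qquad(T\to\infty).
$$

*Proof.* See Appendix A.4.

### 3.4 Several channels and general wavelets

The phase restriction and the exceptional set both disappear if the amplitudes are perturbed generically over time.

Let $\mathbf z_{j,k}\in\mathbb R^P$ form i.i.d. blocks of $K$ scales. Assume that a block $Z=(Z^{(1)},\dots,Z^{(P)})$, listed by channel, is discrete with zero mean, finite variance and finite entropy. Let $\mathbf v_j$ be a $K$-periodic sequence of lower triangular matrices, fix any $\eta>0$, and put

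$$
\mathbf X_t=\sum_{j\ge1}\sum_k\mathbf V_{j,k}\,\psi_{j,t-k}\,\mathbf z_{j,k},\qquad \mathbf V_{j,k}=\lambda^j(\mathbf v_j+\eta\,\Theta_{j,k}). \tag{6}
$$

The matrices $\Theta_{j,k}$ are lower triangular. Their entries on and below the diagonal are i.i.d. uniform on $[-1,1]$ and independent of the innovations. Once drawn, they are a known part of the model. Define

$$
H_p=H\big(Z^{(p)},\dots,Z^{(P)}\mid Z^{(1)},\dots,Z^{(p-1)}\big).
$$

**Proposition 4.** *Consider (6) with any compactly supported orthonormal wavelet and any $\lambda\in(0,1)$. The following hold for almost every $\Theta$.*

*(i) If $H_p<(P-p+1)\chi$ for every $p$, then all subprocesses are recoverable from present and past observations.*

*(ii) If $H_p>(P-p+1)\chi$ for some $p$, then some subprocess is not recoverable.*

*Proof.* See Appendix A.5.

**Remark 5.** For $P=1$ the threshold is again $\chi$. For $P>1$ the triangular structure matters, because the $p$th innovation reaches only the last $P-p+1$ channels. Two independent innovation channels with entropies $1.4\chi$ and $0.4\chi$ are recoverable in that order, but not in the reverse order. Proposition 4 concerns a fixed model and an unbounded record, and we claim no rescaled-time version of it.

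## 4 Illustrative examples

Throughout this section the wavelet has extremal phase and $S_j=2^{-\alpha j}$, so that $\alpha=1$ is the spectrum of white noise. The threshold is $\alpha/2+\log_2(1/\mathsf M)$ bits per scale. For the Daubechies family it takes the following values.

| Vanishing moments | 1 (Haar) | 2 | 3 | 4 |
|---|---|---|---|---|
| $\mathsf M$ | 0.707 | 0.483 | 0.333 | 0.230 |
| Bits per scale at $\alpha=1$ | 1 | 1.55 | 2.09 | 2.62 |

**Scenario 1: Independent scales.** Let the innovations be uniform on $q$ equally spaced values. If $\lambda h_0\le1/q$, distinct strings of length $n$ give sums in (4) separated by a constant multiple of $(\lambda h_0)^n$, so (5) holds. All subprocesses are therefore recoverable when $\lambda h_0<1/q$, and none is when $\lambda h_0>1/q$.

For instance, take two vanishing moments, $\alpha=1$ and innovations $\pm1$. Then $X$ is uncorrelated with unit variance, yet it determines every subprocess. Its nonlinear one-step prediction error is only $g_0^2/(2-h_0^2)\approx0.0095$.

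**Scenario 2: Cross-scale dependence.** Take the Haar wavelet, $K=2$, and innovations $\pm1$ with coherence $\rho$ between scales $2m-1$ and $2m$. A block has entropy $1+H_{\rm bin}\{(1+\rho)/2\}$ bits, where $H_{\rm bin}$ is the binary entropy function, and the threshold is $1+\alpha$ bits. Outside a zero-dimensional set of $\alpha$, recovery holds when

$$
H_{\rm bin}\{(1+\rho)/2\}<\alpha,
$$

and it fails under the opposite strict inequality. At $\alpha=1$ the separation in Scenario 1 gives (5). In that case every nonzero coherence makes all the subprocesses recoverable.

**Scenario 3: An exceptional amplitude.** Take the Haar wavelet, $\alpha=1$, and independent symmetric innovations on $\{-a,0,a\}$ with unit variance. Their entropy tends to zero as $a\to\infty$. However,

$$
V_2\psi_2(w)=\tfrac12(1+w)^2\,V_1\psi_1(w).
$$

Hence the values $(a,a,a;-a)$ and $(0,-a,0;a)$ of $(z_{1,0},z_{1,1},z_{1,2};z_{2,0})$ produce the same path. Both have positive probability, so recovery fails. Condition (5) therefore cannot simply be dropped from Proposition 2.

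## 5 Discussion

For the models studied here, recovery of the subprocesses is governed by the entropy of the innovations, the decay of the spectrum and the Mahler measure of the filter. It is not a second-order property. Of two processes with the same cross-scale spectrum, one may determine its subprocesses exactly while the other does not. Under Gaussian innovations, inference that substitutes estimated subprocesses must allow for an error that does not vanish with the sample size.

Several questions remain open. At $H(\nu)=\chi$, Proposition 2 gives zero equivocation but does not decide exact recovery. This case includes Haar white noise with independent $\pm1$ innovations. We have not proved recovery for unperturbed amplitudes without extremal phase, or for dependence that does not split into blocks. Finally, our estimators assume a known model, and we give neither rates of convergence nor an efficient algorithm.

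## Appendix A (Technical proofs)

### A.1 Self-similarity and prediction

We use a setting that covers both Definition 1 and model (6). Let the pairs $(Z_{m,k},\Sigma_{m,k})$ be i.i.d., where $\Sigma$ is known side information. For fixed functions $\Xi_1,\dots,\Xi_K$, let

$$
\xi_{(m-1)K+i,k}=\lambda^{(m-1)K}\,\Xi_i(Z_{m,k},\Sigma_{m,k})\in\mathbb R^d
$$

be centred and square integrable, and put $X=\sum_j\psi_j(B)\xi_j$. Definition 1 has $d=1$ and no side information.

We write $Z_m$ for the series $\{Z_{m,k}\}_k$ and $Z_{<m}$ for $(Z_1,\dots,Z_{m-1})$. For a given $n$, let $A_t=(Z_{1,t},\dots,Z_{n,t})$. Subscripts on $X$ and $A$, as in $X_{<0}$ or $A_{[1,t]}$, refer to time. Constants $C$ do not depend on $n$.

The process $X$ is a sum of independent finite moving averages with summable variances, so it has a spectral density. Let $f$ be its trace, normalised so that $\int f=\mathbb E|X_0|^2$. For $s=nK$, equation (2) gives

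$$
R^n:=\sum_{j>s}\psi_j(B)\xi_j=\lambda^s\phi_s(B)Y^n,\qquad Y^n:=\lambda^{-s}\sum_{j\ge1}\psi_j(B^{2^s})\xi_{s+j}. \tag{7}
$$

Each $Y^n_t$ involves only times congruent to $t$ modulo $2^s$. This gives the following self-similarity.

**(S)** *Along the $2^s$ residue classes, $(Y^n,Z_{>n},\Sigma_{>n})$ splits into independent copies of $(X,Z,\Sigma)$. These copies are independent of $(Z_{\le n},\Sigma_{\le n})$.*

In particular, the spectral density of $Y^n$ has trace $f(2^s\omega)$.

Let $[W]_n=\lfloor2^{n'}W\rfloor$, taken coordinatewise, where $n'=\lceil n\chi/\log2\rceil$. This records $W$ at resolution of order $e^{-n\chi}$. An integer vector with bounded second moment has bounded entropy, so

$$
\mathbb E|W-W'|^2\le Ce^{-2n\chi}\quad\Longrightarrow\quad H([W]_n\mid W')\le C'. \tag{8}
$$

**Lemma 1.** *There is a function $F_n$ of $(X_{<0},A_{<0},\Sigma)$ such that*

$$
\mathbb E\Big|X_0-\sum_{j\le nK}\psi_{j,0}\,\xi_{j,0}-F_n\Big|^2\le e^{-2n\chi}\,\mathbb E|X_0|^2 .
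$$

*Proof.* These variables determine $R^n_{<0}$, and also the contribution to $X_0$ of the first $nK$ scales at times $k<0$. It remains to predict $R^n_0$.

Let $f_c$ be the spectral density of coordinate $c$ of $X$. By Kolmogorov's formula (Brockwell and Davis, 1991, Section 5.8), the best linear predictor of coordinate $c$ of $R^n_0$ from its own past has mean-square error

$$
\exp\int\log\big\{\lambda^{2s}|\phi_s(e^{i\omega})|^2f_c(2^s\omega)\big\}=(\lambda\mathsf M)^{2s}\exp\int\log f_c\le e^{-2n\chi}\int f_c .
$$

Summing over $c$ gives the claim. ∎

The next lemma is a form of the bound of directed information by entropy (Massey, 1990).

**Lemma 2.** *If $Z_{1,0}$ is discrete with finite entropy, then*

$$
H([X_0]_n\mid X_{<0},\Sigma)\le nH(Z_{1,0}\mid\Sigma)+C .
$$

*Proof.* All entropies in this proof are conditional on $\Sigma$. Put $\Lambda_0=0$ and

$$
\Lambda_t=H(A_{[1,t]}\mid X_{\le t}),\qquad I_t=I(A_{[1,t]};[X_t]_n\mid X_{<t}).
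$$

Then

$$
0\le\Lambda_t\le H(A_{[1,t]}\mid X_{<t})-I_t\le\Lambda_{t-1}+H(A_0)-I_t,
$$

so $\sum_{t\le L}I_t\le LH(A_0)$. By stationarity and martingale convergence, $I_t$ increases to

$$
H([X_0]_n\mid X_{<0})-H([X_0]_n\mid X_{<0},A_{\le0}).
$$

This limit is therefore at most $H(A_0)=nH(Z_{1,0})$. Its second term is at most $C$, by Lemma 1 and (8). ∎

### A.2 Limits of recovery

We adapt the successive decoding argument for multiple-access channels (Cover and Thomas, 2006). For a function $\kappa$ with finite range, write $\kappa_{m,k}=\kappa(Z_{m,k})$ and

$$
\ell_\kappa=\lim_{L\to\infty}L^{-1}H(\kappa_{1,[1,L]}\mid X,\Sigma).
$$

**Lemma 3.** *For every such $\kappa$, we have $H(\kappa_{1,0}\mid\Sigma)-\ell_\kappa\le d\chi$.*

*Proof.* Fix $\epsilon>0$. By martingale convergence, there are an integer $J$ and a finitely valued function $\Gamma$ of finitely many coordinates of $X$ such that

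$$
H(\kappa_{1,[1,J]}\mid\Gamma(X),\Sigma)\le J(\ell_\kappa+\epsilon). \tag{9}
$$

We obtain $\Gamma$ by cutting each coordinate at points that are not atoms of its law. It is then locally constant at almost every $X$.

Let $r=e^{-n(\chi+\epsilon)}$ and $\tilde X=X+r\zeta$, where $\zeta$ is independent standard Gaussian white noise. We show that this noise has a negligible effect on each of the first $n$ blocks.

Put $a_s=\lambda^s\phi_s$. Birkhoff's theorem for the doubling map gives, for almost every $\omega$,

$$
\log|a_s(e^{i\omega})|=-s\chi/K+o(s),
$$

with no $a_s(e^{i\omega})$ equal to zero. Hence the sets

$$
E_n=\Big\{\omega:\min_{s\le nK}|a_s(e^{i\omega})|\le e^{-n(\chi+\epsilon/2)}\Big\}
$$

have measure tending to zero.

Fix $m\le n$ and let $s=(m-1)K$. Given $(Z_{<m},\Sigma)$, the observation $\tilde X_t$ reveals $a_s(B)Y^{m-1}_t+r\zeta_t$. Apply to this series the filter with transfer function $1/a_s$ off $E_n$ and $0$ on $E_n$. The result estimates $Y^{m-1}_t$ with mean-square error at most

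$$
de^{-n\epsilon}+\int\mathbf 1_{E_n}(\omega)f(2^s\omega).
$$

The functions $f(2^s\cdot)$ share one distribution, so they are uniformly integrable. The error therefore tends to zero as $n\to\infty$, uniformly in $m\le n$. Approximating the transfer function by a trigonometric polynomial gives a finite filter, with output $\hat Y$, that has the same property.

Consider a progression $\Pi=\{t+2^s,\dots,t+J2^s\}$. By (S), the sequence $(Y^{m-1}_{t+i2^s})_i$ has the law of $X$. The value of $\Gamma$ on this sequence thus equals its value $\hat\Gamma$ on $(\hat Y_{t+i2^s})_i$, except with probability tending uniformly to zero. For large $n$, (9) and Fano's inequality give

$$
H(\kappa_{m,\Pi}\mid\hat\Gamma,\Sigma)\le J(\ell_\kappa+2\epsilon).
$$

Apart from a number of points bounded in $L$, the interval $[1,L]$ splits into such progressions, each with $\hat\Gamma$ determined by $(\tilde X_{[1,L]},Z_{<m},\Sigma)$. By independence of the blocks,

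$$
I(Z_m;\tilde X_{[1,L]}\mid Z_{<m},\Sigma)\ge L\{H(\kappa_{1,0}\mid\Sigma)-\ell_\kappa-2\epsilon\}-O_n(1).
$$

By the chain rule and the Gaussian channel bound, the sum of the left-hand sides over $m\le n$ is at most

$$
I(X_{[1,L]};\tilde X_{[1,L]})\le\frac{Ld}2\log\big(1+r^{-2}\mathbb E|X_0|^2\big).
$$

Divide by $nL$, and let $L\to\infty$, then $n\to\infty$, and finally $\epsilon\to0$. ∎

**Proof of Proposition 1.** Part (ii) is Lemma 3 with $\kappa$ the identity.

For part (i), choose $\kappa$ with $H(\kappa_{1,0})>\chi$. Then $\ell_\kappa>0$, so $Z_{1,0}$ is not a function of $X$. By (S), $Z_{n+1,0}$ is not a function of $(Y^n,Z_{\le n})$, and this pair determines $X$.

On the other hand, $\psi_j(e^{i\omega})\ne0$ almost everywhere, so $z_{j,0}$ lies in the closed linear span of $\{X_{j,t}\}_t$. Recovering all the subprocesses of block $n+1$ would therefore recover $Z_{n+1,0}$, which is impossible. ∎

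### A.3 Exact recovery

We use the following known result on the growth of entropy under convolution.

**Lemma 4** (Hochman, 2014). *Let $U$ have a self-similar law on $\mathbb R$ of dimension less than one. For every $\epsilon>0$ there are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$, and $W$ is independent of $U$ with values in a unit interval, then*

$$
H([W]_n)>\epsilon n\quad\Longrightarrow\quad H([U+W]_n)\ge H([U]_n)+\delta n .
$$

This is his inverse theorem (Theorem 2.7) specialised to self-similar measures. If the entropy fails to grow, then at most dyadic scales either the law of $U$ is locally almost uniform or that of $W$ is locally almost atomic. His Proposition 5.2 confines the first alternative to a small fraction of scales, and his Lemma 3.4 then bounds $H([W]_n)$.

**Proof of Proposition 2.** Write $U=U_0$. Self-similar measures are exact dimensional (Feng and Hu, 2009), so (5) gives

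$$
H([U]_n)=n\min\{H(\nu),\chi\}+o(n). \tag{10}
$$

Since $h_0=\mathsf M$, the vector $A_0$ determines $U$ to within $Ce^{-n\chi}$. Thus $H([U]_n\mid A_0)\le C$, and

$$
\begin{aligned}
H(A_0\mid[U]_n)&=H(A_0)+H([U]_n\mid A_0)-H([U]_n)\\
&=n\max\{H(\nu)-\chi,0\}+o(n).
\end{aligned} \tag{11}
$$

*Part (i).* By the chain rule, (S), and the fact that $\ell$ is an infimum,

$$
H(A_{[1,L]}\mid X)\ge\sum_{m=1}^nH(Z_{m,[1,L]}\mid Y^{m-1},Z_{<m})\ge nL\ell .
$$

Dividing by $L$ and letting $L\to\infty$ gives $n\ell\le H(A_0\mid A_{<0},X)$. Lemma 1 and (8) show that $H([U]_n\mid A_{<0},X)\le C$. Hence

$$
n\ell\le H(A_0\mid[U]_n)+C .
$$

Equation (11) gives the upper bound on $\ell$, and Proposition 1(ii) gives the lower bound.

*Part (ii).* Suppose that $H(\nu)<\chi$, so that $\dim\mu<1$. Write $X_0=U+F$. Both $F$ and $X_{<0}$ are functions of the innovations at negative times, so $U$ is independent of $(F,X_{<0})$.

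*Step 1: the past determines $F$ up to entropy $o(n)$.* Fix $\epsilon>0$. Let $p_n$ be the probability that the conditional law of $[F]_n$, given $X_{<0}$ and $\lfloor F\rfloor$, has entropy greater than $\epsilon n$.

Every $W$ independent of $U$ satisfies

$$
H([U+W]_n)\ge H([U+W]_n\mid W)\ge H([U]_n)-\log2 .
$$

Apply this bound and Lemma 4 to each conditional law of $F$. For large $n$ we obtain

$$
H([X_0]_n\mid X_{<0})\ge H([U+F]_n\mid X_{<0},\lfloor F\rfloor)\ge H([U]_n)-\log2+\delta np_n .
$$

The left-hand side is at most $nH(\nu)+C$ by Lemma 2. Together with (10), this forces $p_n\to0$. Now

$$
H([F]_n\mid X_{<0})\le H(\lfloor F\rfloor)+\epsilon n+p_n(n\chi+1),
$$

and $H(\lfloor F\rfloor)<\infty$ because $F$ has finite variance. As $\epsilon$ is arbitrary, $H([F]_n\mid X_{<0})=o(n)$.

Since $U=X_0-F$, equation (11) now yields

$$
H(A_0\mid X_{\le0})\le H([F]_n\mid X_{<0})+\log2+H(A_0\mid[U]_n)=o(n). \tag{12}
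$$

*Step 2: the first block is determined exactly.* The pair $(Y^{m-1}_{\le0},Z_{<m})$ determines both $X_{\le0}$ and $Z_{1,0},\dots,Z_{m-1,0}$. The chain rule and (S) therefore give

$$
H(A_0\mid X_{\le0})\ge\sum_{m=1}^nH(Z_{m,0}\mid Y^{m-1}_{\le0},Z_{<m})=nH(Z_{1,0}\mid X_{\le0}).
$$

Comparing with (12), we get $H(Z_{1,0}\mid X_{\le0})=0$. By stationarity, $Z_{1,t}$ is a function of $X_{\le t}$ for every $t$.

*Step 3: all blocks are determined.* Suppose that the first $n$ blocks at each time $t$ are functions of $X_{\le t}$. Then so is $R^n_t$.

Let $s=nK$. The polynomial $\phi_s$ has no zeros in the open unit disc, so $1/\phi_s(\varrho B)$ is a causal summable filter for $0<\varrho<1$. If $|w|=1$ and $|w_0|\ge1$, then $|w-w_0|\le2|\varrho w-w_0|$. Hence $\phi_s(w)/\phi_s(\varrho w)\to1$ boundedly and almost everywhere on the circle as $\varrho\uparrow1$. Since $Y^n$ has a spectral density, (7) gives

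$$
Y^n_t=\lim_{\varrho\uparrow1}\{\lambda^s\phi_s(\varrho B)\}^{-1}R^n_t
$$

in mean square. Thus $Y^n_{\le t}$ is a function of $X_{\le t}$. By (S) and Step 2, so is $Z_{n+1,t}$. Induction recovers every innovation, and hence every subprocess.

*Step 4: the prediction residual.* It follows that $F$ is a function of $X_{<0}$. As $U$ is centred and independent of $X_{<0}$, we have $F=\mathbb E(X_0\mid X_{<0})$.

The sequence $(z_{j,0})_j$ is a function of $(U,X_{<0})$. Together with $U$, it is independent of $X_{<0}$. It is therefore a function of $U$ alone. ∎

### A.4 Time-varying spectra

**Proof of Proposition 3.** Let $X^u$ be the stationary model at $u$. Because second moments are fixed, weak convergence of $\nu_x$ to $\nu_u$ implies convergence in quadratic Wasserstein distance. Couple each block at time $[uT]+k$ optimally with the corresponding block of $X^u$ at time $k$, independently over blocks and times.

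For fixed $j$ and $t$, it follows that $X_{j,[uT]+t}-X^u_{j,t}\to0$ in mean square. Summability of $\sup|V_j|$ gives the same convergence for the sums over $j$, and hence for the noisy observations.

By Proposition 2(ii), there are bounded Lipschitz functions $G_q$ such that

$$
e_q:=\big\|G_q(X^u_{[-q,0]})-X^u_{j,0}\big\|_2\to0\qquad(q\to\infty).
$$

Apply $G_q$ to the observations at times $[uT]-q,\dots,[uT]$. For fixed $q$, its root mean-square error tends to $e_q$ as $T\to\infty$. Taking $q=q_T\to\infty$ sufficiently slowly proves the claim. ∎

### A.5 Several channels

Part (i) uses the argument behind the law of pure types of Jessen and Wintner (1935). Random perturbation is a familiar way of handling overlaps in self-similar measures; see Peres, Simon and Solomyak (2006).

**Proof of Proposition 4.** Fix $p$. Use the setting of Appendix A.1 with $d=P-p+1$, with $X$ consisting of channels $p,\dots,P$, and with $\Sigma$ consisting of $\Theta$ and the innovations of channels $1,\dots,p-1$. Then $H(Z_{1,0}\mid\Sigma)=H_p$. By triangularity, the omitted channels are functions of $\Sigma$.

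*Part (ii).* If $H_p>d\chi$, choose $\kappa$ with $H(\kappa_{1,0}\mid\Sigma)>d\chi$. By Lemma 3, the series $Z_1$ is not a function of $(\mathbf X,\Theta)$. The set of $\Theta$ for which it is a function of $\mathbf X$ is invariant under time shifts and has probability less than one. By ergodicity, it has probability zero.

All the matrices $\mathbf V_{j,k}$ are almost surely invertible. As in the proof of Proposition 1, the subprocesses determine their innovations, so some subprocess is not recoverable.

*Part (i).* We argue by induction on $p$. Assume that the innovations of channels $1,\dots,p-1$ at each time $t$ are functions of $(\mathbf X_{\le t},\Theta)$.

If $W$ has a density on $\mathbb R^d$, Lebesgue's differentiation theorem and Fatou's lemma give $\liminf H([W]_n)/n\ge d\chi$. Lemma 2 gives

$$
H([X_0]_n\mid X_{<0},\Sigma)\le nH_p+C,\qquad H_p<d\chi .
$$

By Fatou's lemma again, the conditional law of $X_0$ given $(X_{<0},\Sigma)$ has a nonzero singular part with positive probability.

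Call a Borel set of sequences $(x_t)_{t\le0}$ *thin* if, for every fixed $x_{<0}$, its section in $x_0$ is Lebesgue null. Translates and countable unions of thin sets are thin. We have shown that, for a set of $\Sigma$ of positive probability, $X_{\le0}$ lies in some thin set $N$ with positive conditional probability.

Given $\Sigma$, the sequence $X_{\le0}$ is a coordinatewise convergent sum of independent, countably valued terms, one for each $(m,k)$. Let $\mathcal G$ be the countable group generated by their values. Then $\{X_{\le0}\in N+\mathcal G\}$ is a tail event of these terms, so it has conditional probability one. The conditional law is thus carried by a thin set.

This last property is unchanged by deleting finitely many terms, since one may again translate by $\mathcal G$. It is therefore a tail event of the independent variables $\Sigma_{m,k}$. It has positive probability, so it holds for almost every $\Sigma$.

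Now fix $j$ and let $z=z^{(p)}_{j,0}$. Write

$$
X_0=W+\tau z,
$$

where $\tau\in\mathbb R^d$ is $\psi_{j,0}$ times the entries $p,\dots,P$ of the $p$th column of $\mathbf V_{j,0}$. Let $\Sigma'$ be $\Sigma$ with the corresponding entries of $\Theta_{j,0}$ removed. Since $\psi_{j,0}\ne0$, the vector $\tau$ has a density. It is independent of $(\Sigma',X_{<0},W,z)$.

Because $z$ is countably valued, the conditional law of $(X_{<0},W)$ given $\Sigma$ is also carried by a thin set. This law depends only on $\Sigma'$, so we may choose such a set $N'$ depending only on $\Sigma'$. For each possible value $a$ of $z$, integrating first over $\tau$ gives

$$
\mathbb P\big\{z\ne a,\ (X_{<0},\,W+\tau(z-a))\in N'\ \big|\ \Sigma'\big\}=0 .
$$

Almost surely, then, $z$ is the only value $a$ for which $(X_{<0},X_0-\tau a)\in N'$. Hence $z$ is a function of $(X_{\le0},\Sigma)$.

Side information at positive times is independent of all variables at times up to zero, so it can be dropped. By the induction hypothesis, $z$ is a function of $(\mathbf X_{\le0},\Theta)$. This holds for every $j$ and, by stationarity, at every time, which completes the induction. ∎
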